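# Distributed Sparse Regression from Few Gradient Entries via Design-Dependent Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-way truncation, a master broadcasts a sparse iterate and each worker returns a few entries of its gradient. We ask how many entries are needed when nothing is assumed about the supports of the iterates or the signal strength. Suppose that the master knows the feature covariance, whose sparse eigenvalues are bounded above and below, and that $r$ linear combinations of the $d$ features explain a constant fraction of the variance of every $O(s)$-sparse predictor. For $s$-sparse subgaussian linear regression with $N\gtrsim s\log^3d$ samples in total, we show that an expected $O(r\log^3 d)$ entries per round give geometric convergence to the centralized rate. This holds even when $\Omega(rs)$ individual features are needed to explain a constant fraction of every sparse predictor. For Gaussian designs we also prove a lower bound against all adaptive linear compression of gradients. It shows that the dependence on $r$ is optimal up to logarithms for random factor models with many machines.

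## I. Introduction

Consider estimating an $s$-sparse minimizer $\theta^*\in\mathbb R^d$ of an expected loss $\mathbb E\,l(y,\langle x,\theta\rangle)$. There are $m$ machines with $n$ samples each, and $N=mn$. Machine $j$ has empirical loss $\mathcal L_j$, machine 1 is the master, and $\mathcal L=\frac1m\sum_j\mathcal L_j$.

Ren and Haupt [1] proposed to truncate messages in both directions. The master broadcasts a hard-thresholded iterate, and the workers return their gradients on its support. Their guarantee assumes that only a small share of the error lies outside this support. That is a condition on the trajectory, and it leaves a question about the data: *for which designs do a few gradient entries, chosen by the master, suffice for centralized accuracy?*

The natural benchmark is a linear sketch. Suppose that $r$ linear combinations of the features retain a restricted eigenvalue condition. Then the corresponding $r$ combinations of the gradient identify $\theta^*$. However, every worker must receive an $r\times d$ matrix and read all $d$ features.

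We show that raw gradient entries achieve the same rate with a logarithmic overhead, provided that the master knows the covariance and its sparse eigenvalues are bounded. This cannot be obtained by finding representative features, which may require a factor $s$ more entries. We instead multiply the gradient by a nonsymmetric matrix. The symmetric part of the resulting linear system is that of the sketch, and its skew part is chosen to make sampling accurate. We complement this with a lower bound for every Gaussian design.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\|v\|_\Sigma^2=v^\top\Sigma v$. The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude. The norm $\|v\|_{(s)}=\|\mathcal H_s(v)\|$ equals the maximum of $\langle a,v\rangle$ over $s$-sparse unit vectors $a$. The standard basis vectors are $e_i$. Throughout, $d\ge2$ and $\delta\in(0,1/2]$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve constants that depend at most on the subgaussian constant of the design.

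### A. Related work

The methods of Wang et al. [2], Jordan et al. [3] and Lee et al. [4] reach the centralized rate by sending $d$-dimensional vectors. Braverman et al. [5] showed that sparsity alone does not make this rate cheap to communicate. Their regression bound is stated in terms of the spectral norm of the design. The voting schemes of Amiraz et al. [6] and Fonseca and Nadler [7] use sublinear communication under a minimum signal strength. Acharya et al. [8] obtain sublinear communication for norm-bounded models, and Ivkin et al. [9] use random sketches of gradients. Limited access to features and query complexity for sparse gradient residuals are studied in [10] and [11]. Our gradients are dense in general.

The closest existing way to choose coordinates from a covariance matrix is Nyström approximation (Alaoui and Mahoney [12]; Musco and Musco [13]). Proposition 1 shows that no choice of Nyström approximation preserves all sparse directions with our number of entries in general.

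Several of our tools are known. The minimax choice of sampling weights is in the spirit of Kiefer and Wolfowitz [14]. Sparse recovery with a designed contrast matrix appears in Juditsky and Nemirovski [15]. We use the median of independent estimates [16] and Oliveira's transfer argument [17]. The lower bound follows the pattern of adaptive sensing bounds such as [18]. To our knowledge, the construction in Lemma 1 and the resulting guarantee are new.

## II. Algorithm

Let $\Sigma\succeq0$ be the feature covariance, which may be singular. For an integer $t\ge1$ and $\rho\in(0,1]$, call a symmetric matrix $R$ a *$(t,\rho)$-summary* of $\Sigma$ if $0\preceq R\preceq I$ and $M=\Sigma^{1/2}R\Sigma^{1/2}$ satisfies
$$\theta^\top M\theta\ge\rho\,\theta^\top\Sigma\theta\qquad\text{for all $t$-sparse }\theta .$$
Let $r_t(\rho)$ be the least trace of such a summary.

For example, let $Z$ be an $r\times d$ sketch, and let $R$ project onto the range of $\Sigma^{1/2}Z^\top$. Then $\operatorname{tr}R\le r$, and $\theta^\top M\theta$ is the variance of $\langle x,\theta\rangle$ that is linearly explained by $Zx$. More generally, every $0\preceq M\preceq\Sigma$ of rank $r$ comes from some $0\preceq R\preceq I$ of trace at most $r$.

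The master starts from a summary with $\operatorname{tr}R\le r$ and a parameter $\beta\in(0,1]$, specified in Section III. Define $\nu\in(0,1)$, $L$ and $\Phi$ by
$$L=3+\log(4d/\nu),\qquad \sqrt\nu\,L=\beta/24,\qquad \Phi=(\Sigma+\nu I)^{1/2}.\tag{1}$$
The product $\sqrt\nu L$ is increasing in $\nu$ on $(0,1]$, so the solution is unique. It satisfies $L=O(\log(d/\beta))$.

**Lemma 1.** *If $\Sigma_{ii}\le1$ for all $i$, there are a $d\times d$ matrix $G$ and a positive probability vector $w$ such that*

- *(a) $G\Phi^2+\Phi^2G^\top=2M$;*
- *(b) $\|\Phi^{-1}G\|_F^2\le 2r/\nu$ and $\|\Phi^{-1}G\Phi\|\le L$;*
- *(c) $\sum_iG_{li}^2/w_i\le6r$ and $(G\Phi^2G^\top)_{ll}\le6$ for every $l$.*

By (a), multiplying the population gradient $\Sigma(\theta-\theta^*)$ by $G$ preserves the curvature of the summary, up to the small ridge $\nu$. The first bound in (c) allows every coordinate of this product to be estimated by sampling from the same distribution. The second keeps the statistical noise at its original size.

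Given $R$, conditions (a)–(c) form a convex feasibility problem, which the master solves once. It then sets $\varepsilon=\beta/1920$ and
$$p_i=\min\Big\{1,\ \varepsilon^{-2}\big(6rw_i+2\|\Phi^{-1}Ge_i\|^2\big)\Big\}.\tag{2}$$
Let $B$ be the least odd integer that is at least $128\log((d+1)/\delta)$.

> **Algorithm 1: Design-dependent two-way truncation**
>
> Start from any $s$-sparse $\theta^0$. For $h=0,1,\dots$:
>
> **Master.** Draw fresh independent sets $Q_1,\dots,Q_B$, each containing every $i$ independently with probability $p_i$. Broadcast $\theta^h$ and $Q^h=\bigcup_bQ_b$.
>
> **Workers.** Return the entries of $\nabla\mathcal L_j(\theta^h)$ indexed by $Q^h$.
>
> **Master.** With $g=\nabla\mathcal L(\theta^h)$, let $z^h$ be the coordinatewise median of the $B$ vectors $\sum_{i\in Q_b}(g_i/p_i)Ge_i$. Compute
> $$\gamma^{h+1}\in\arg\min_\theta\ \big\|G\Sigma(\theta-\theta^h)+z^h\big\|_{(s)}+\frac{\beta}{10\sqrt s}\|\theta\|_1,\tag{3}$$
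> and set $\theta^{h+1}=\mathcal H_s(\gamma^{h+1})$.

A worker receives $O(s+|Q^h|)$ numbers and sends $|Q^h|$. It reads only the features in $Q^h\cup\operatorname{supp}\theta^h$ and needs no knowledge of $\Sigma$. The penalty in (3) depends on neither the noise level nor the current error.

## III. Theoretical Analysis

### A. Main Theorem

**Assumption 1.** We have $\theta^\top\Sigma\theta\le\|\theta\|^2$ for all $2s$-sparse $\theta$, and $\theta^\top\Sigma\theta\ge\kappa\|\theta\|^2$ for all $t$-sparse $\theta$, where $\kappa>0$.

**Assumption 2.** The master knows $\Sigma$ and a $(t,\rho)$-summary of trace at most $r$.

The first inequality in Assumption 1 fixes the scale, so $1/\kappa$ is a restricted condition number. We set $\beta=\rho\kappa$. Proofs that are not given in the text are in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $t\ge1+36s/\beta$. Then*
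$$\mathbb E|Q^h|\lesssim \frac{r}{\beta^4}\log^2\frac d\beta\,\log\frac d\delta .$$
*Let $\theta^*$ be $s$-sparse, let $\mathcal L$ be differentiable, and put $\zeta^h=\nabla\mathcal L(\theta^h)-\Sigma(\theta^h-\theta^*)$. Given the data and $\theta^h$, with probability at least $1-\delta$,*
$$\|\theta^{h+1}-\theta^*\|\le\frac14\|\theta^h-\theta^*\|+\frac{40}\beta\Big(\|\zeta^h\|_{(s)}+\|G\zeta^h\|_{(s)}\Big).\tag{4}$$
*The same conclusions hold with $t=2s$ if $\theta^{h+1}$ instead minimizes the first term of (3) over $s$-sparse vectors.*

**Remark 1.** For constant $\beta$ and polynomially small $\delta$, a round uses $O(r\log^3d)$ entries in expectation. When $r=O(s\log d)$, this is the communication cost sought in [1], up to logarithms, with no assumption on the iterates.

### B. Sparse Linear Regression

Take the squared loss and i.i.d. samples with
$$y=\langle x,\theta^*\rangle+\xi,\qquad \mathbb E[x\xi]=0,\qquad\|\xi\|_{\psi_2}\le\sigma .$$
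Let $\Sigma_0=\mathbb E\,xx^\top$, and assume that $\|\langle a,x\rangle\|_{\psi_2}\lesssim\|a\|_{\Sigma_0}$ for all $a$. We allow the master's matrix $\Sigma$ to differ slightly from $\Sigma_0$, as long as $\Sigma$ and $R$ are chosen independently of these samples.

**Corollary 1.** *Under the hypotheses of either version of Theorem 1, suppose that*
$$N\ge \frac{CsL^2}{\beta^2}\log\frac d\delta,\qquad\|\Sigma_0-\Sigma\|_\infty\le\frac{c\beta}{s(r+1)} .$$
*Then, with probability at least $1-(h+1)\delta$,*
$$\|\theta^h-\theta^*\|\le2^{-h}\|\theta^0-\theta^*\|+\frac{C\sigma}{\beta}\sqrt{\frac{s\log(d/\delta)}N}.$$

**Remark 2.** The last term is the centralized rate with no extra logarithm, and there is no condition on $n$. If $\theta^0$ has the local accuracy $O(\sigma\sqrt{s\log d/n})$, then $O(\log m)$ rounds suffice.

If $\Sigma_0$ is unknown but satisfies Assumption 1 and has a summary of trace at most $r$, then $O(s^2(r+1)^2\beta^{-2}\log(d/\delta))$ separate unlabeled samples are enough. The master takes any admissible pair $(\Sigma,R)$ with $\Sigma$ within half the stated tolerance of their sample second-moment matrix. The true pair qualifies with probability $1-\delta$ by Bernstein's inequality. We do not claim that this search is efficient.

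We now turn to necessity. In a *linear protocol with budget $K$*, the master repeatedly chooses a worker $j$, a point $\theta$ and a vector $z$, and receives $\langle z,\nabla\mathcal L_j(\theta)\rangle$ exactly. Each worker answers at most $K$ times in total. The choices may be dense and randomized, and may depend on $\Sigma$, the master's data and all earlier replies. This covers adaptive sketches. It also covers the algorithm of [1] under any tuning computed from what the master sees.

**Theorem 2.** *Let $x\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\sigma^2)$ be independent, with $\Sigma\succeq0$ arbitrary. Let $1\le t\le s$ and $\rho\le1/2$. If $r_t(\rho)>\max\{2K+1,s\}$, then the output of every linear protocol with budget $K$ satisfies*
$$\sup_{\|\theta^*\|_0\le s}\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge\frac{\lfloor s/t\rfloor\,\sigma^2}{512(\rho N+n)} .$$

**Corollary 2.** *In this Gaussian model, let $r_0=\operatorname{tr}\Sigma/\|\Sigma\|$. If $s\le K\le r_0/8$, the worst-case risk of every linear protocol with budget $K$ is at least*
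$$c\,s\sigma^2\min\Big\{\frac{r_0}{KN},\frac1n\Big\}.$$

*Proof.* Summing the defining inequality of a summary over the basis vectors gives $\rho\operatorname{tr}\Sigma\le\operatorname{tr}(R\Sigma)\le\|\Sigma\|\operatorname{tr}R$. Hence $r_1(\rho)\ge\rho r_0$. Apply Theorem 2 with $t=1$ and $\rho=4K/r_0$. ∎

**Remark 3.** A small summary is necessary for every Gaussian design. Suppose that a linear protocol with budget $K\ge s$ has risk at most $D\sigma^2/N$ on all $2s$-sparse vectors, where $1\le D\le m/2048$. Theorem 2, applied at sparsity $2s$ with $t=2s$, forces
$$r_{2s}\big(1/(2048D)\big)\le2K+1 .$$
Under Assumption 1 and the sample size condition of Corollary 1, the second version of Theorem 1 then applies. For $D=O(s\log d)$, it matches the given protocol in error and in communication per round, up to factors polynomial in $s\log d/\kappa$.

### C. Sparse Logistic Regression

Let $x\sim\mathcal N(0,\Sigma)$ and $y\in\{0,1\}$, with $\mathbb E[y\mid x]=\psi(\langle x,\theta^*\rangle)$ for the logistic function $\psi$. As observed by Brillinger [20], Gaussian integration by parts gives $\mathbb E[xy]=\tau\Sigma\theta^*$, where $\tau=\mathbb E\psi'(\langle x,\theta^*\rangle)>0$.

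Thus $\tau\langle x,\theta^*\rangle$ is the projection of $y$ onto linear functions of $x$, and it has variance at most one. The residual is uncorrelated with $x$ and has bounded subgaussian norm. Corollary 1 therefore applies to the squared loss with target $\tau\theta^*$ and $\sigma=O(1)$. This estimates $\theta^*$ up to the positive scale $\tau$.

## IV. Examples

We use two standard facts [19]. Let $\Gamma$ be a $q\times r$ matrix with i.i.d. $\mathcal N(0,1/r)$ entries, where $q\ge r\ge Ct\log d$. Fix at most $d^t$ subspaces of $\mathbb R^q$, each of dimension at most $t$. With probability at least $1-Ce^{-cr}$,
$$\|\Gamma\|^2\le9q/r,\qquad\tfrac12\|v\|^2\le\|\Gamma^\top v\|^2\le\tfrac32\|v\|^2\ \text{ on all these subspaces.}\tag{5}$$
In this section $t=540s+1$.

### A. Bounded spectrum

The simulations in [1] use $\Sigma_{il}=0.5^{|i-l|}$ and $\Sigma_{il}=0.5^{|i-l|/5}$. Both matrices have norm below 15, so $r_0\ge d/15$. By Corollary 2, a total budget $s\le K\le cd/m$ leaves a worst-case risk of order at least $s\sigma^2/n$, however the entries are chosen. For these designs, some restriction such as the support assumption of [1] is unavoidable.

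### B. Factor designs

Let $\Sigma=\frac25(\Gamma\Gamma^\top+\Psi)$, where $\Gamma$ is as above with $q=d$, and $0\preceq\Psi\preceq I$ is arbitrary. On the event (5) for sparse vectors, the assumptions hold with $M=\frac25\Gamma\Gamma^\top$, $\kappa=1/5$ and $\rho=1/3$. Hence $O(r\log^3d)$ entries per round suffice.

On the same event, $r_0\ge(d/2)/(9d/r+1)\ge r/20$. When $m/\log d\to\infty$, Corollary 2 shows that a budget $K\ge s$ achieving risk $O(\sigma^2s\log d/N)$ must be $\Omega(r/\log d)$. The cost is thus the number of factors, up to logarithms, throughout the range $Cs\log d\le r\le d$.

### C. Comparison with feature selection

One might try to prove Theorem 1 by finding a small set $Q$ of features that is itself a good summary. These features explain the variance $\theta^\top\Sigma_{\cdot Q}\Sigma_{QQ}^{-1}\Sigma_{Q\cdot}\theta$, which is the quadratic form of the Nyström approximation. This route can lose a factor $s$.

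**Proposition 1.** *Let $d=sq$ with $q\ge r\ge Cs\log d$. There is a covariance satisfying Assumption 1 with $\kappa=1/5$ and having a $(t,1/3)$-summary of trace at most $2r$, with the following property. Every set $Q$ of features explains at most a fraction $25|Q|/(rs)$ of the variance of some $s$-sparse predictor.*

*Proof.* Split the features into $q$ groups of size $s$. Let the columns of $U\in\mathbb R^{d\times q}$ be the normalized group indicators, and let $\Pi=I-UU^\top$. Put
$$M'=U\Gamma_1\Gamma_1^\top U^\top+\Pi\Gamma_2\Gamma_2^\top\Pi,\qquad\Sigma'=I+M',\qquad\Sigma=\tfrac25\Sigma' .$$
Here $\Gamma_1$ and $\Gamma_2$ have $r$ columns and satisfy (5) on the images of the $t$-sparse vectors under $U^\top$ and $\Pi$, respectively. Then $\frac12\|\theta\|^2\le\theta^\top M'\theta\le\frac32\|\theta\|^2$ for $t$-sparse $\theta$. This gives Assumption 1 and the summary.

We have $\Sigma'U=UE$ with $E=I+\Gamma_1\Gamma_1^\top$. Moreover $\|E\|\le10q/r$ and $1\le E_{aa}\le5/2$. Since $\Sigma'_{QQ}\succeq I$, the variance that $Q$ explains for the coefficient vector $Ue_a$ under $\Sigma'$ is at most $\|(UEe_a)_Q\|^2$. Summing over groups,
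$$\sum_{a=1}^q\|(UEe_a)_Q\|^2\le\frac{|Q|}s\max_a(E^2)_{aa}\le\frac{25q|Q|}{rs}.$$
Some group attains at most the average, and its total variance is $E_{aa}\ge1$. ∎

For this design with $s$ much larger than $\log^3d$ times the number of rounds, all the sampled features together explain almost nothing of some sparse predictor. Algorithm 1 still attains the centralized rate for each fixed $\theta^*$.

## V. Conclusions

For a known covariance with bounded restricted condition number, truncated gradients match, up to logarithms, any sketch that preserves a constant fraction of every sparse predictor. The entries are chosen from the design, independently of the current iterate. The resulting cost is optimal up to logarithms among linear protocols for random factor models. For an arbitrary individual design, our upper and lower bounds can still differ by factors polynomial in $s\log d$. The lower bound does not cover nonlinear messages.

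## Appendix: Proofs

### A. Proof of Lemma 1

Put $\bar R=\Phi^{-1}M\Phi^{-1}$. Since $\Phi^{-1}\Sigma^{1/2}$ is a contraction, $0\preceq\bar R\preceq I$ and $\|\bar R\|_F^2\le\operatorname{tr}\bar R\le r$.

We first prove an averaged version of (c). Fix a probability vector $v$ with all $v_i\ge1/(2d)$. Let $V=\operatorname{diag}(v)$ and $A=\Phi V\Phi$. Then $\operatorname{tr}A\le2$, and the eigenvalues $\alpha_a$ of $A$ lie in $[\nu/(2d),2]$. The Lyapunov equation $AX+XA=2\bar R$ has the symmetric solution
$$X=2\int_0^\infty e^{-uA}\bar Re^{-uA}\,du,\qquad X_{ab}=\frac{2\bar R_{ab}}{\alpha_a+\alpha_b},$$
where entries are taken in an eigenbasis of $A$. Define
$$G=\Phi X\Phi V=\Phi XA\Phi^{-1}.$$
Then $G\Phi^2+\Phi^2G^\top=\Phi(XA+AX)\Phi=2M$, which is (a).

For (b), symmetrizing in $a,b$ gives
$$\|\Phi^{-1}G\|_F^2\le\frac{\|XA\|_F^2}\nu=\frac1\nu\sum_{a,b}\frac{2(\alpha_a^2+\alpha_b^2)}{(\alpha_a+\alpha_b)^2}\bar R_{ab}^2\le\frac{2r}\nu .$$
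Also $\|\Phi^{-1}G\Phi\|=\|XA\|\le2\int_0^\infty\|Ae^{-uA}\|\,du$. Split this integral at $1/\alpha_{\max}$ and $1/\alpha_{\min}$. On the three pieces the integrand is at most $\alpha_{\max}$, $1/(eu)$ and $\alpha_{\min}e^{-u\alpha_{\min}}$. Therefore
$$\|XA\|\le2+\frac2e\log\frac{\alpha_{\max}}{\alpha_{\min}}+\frac2e\le L .$$

The $v$-averages of the quantities in (c), with $w=v$, are
$$\sum_lv_l\sum_i\frac{G_{li}^2}{v_i}=\operatorname{tr}(AXAX)=\sum_{a,b}\frac{4\alpha_a\alpha_b}{(\alpha_a+\alpha_b)^2}\bar R_{ab}^2\le r,\tag{6}$$
$$\sum_lv_l(G\Phi^2G^\top)_{ll}=\operatorname{tr}(AXA^2X)=\sum_{a,b}\frac{2\alpha_a\alpha_b}{\alpha_a+\alpha_b}\bar R_{ab}^2\le\operatorname{tr}(A\bar R^2)\le2.\tag{7}$$

To pass from averages to maxima, let $\mathcal K$ be the set of pairs $(G,w)$ satisfying (a) and (b), where $w$ is a probability vector with all $w_i\ge1/(2d)$. This set is nonempty, compact and convex. The functions
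$$f_l(G,w)=\frac1r\sum_i\frac{G_{li}^2}{w_i}+(G\Phi^2G^\top)_{ll}$$
are nonnegative, continuous and jointly convex on it.

Given any probability vector $\pi$, apply the construction with $v_l=(\pi_l+1/d)/2$. By (6) and (7), $\sum_l\pi_lf_l\le2\sum_lv_lf_l\le6$. The minimax theorem now gives
$$\min_{\mathcal K}\max_lf_l=\max_\pi\min_{\mathcal K}\sum_l\pi_lf_l\le6 .\qquad∎$$

### B. Proof of Theorem 1

**Lemma 2.** *For every fixed $g$, the median $z$ in Algorithm 1 satisfies $\|z-Gg\|_{(s)}\le12\varepsilon\|g\|_{(s)}$ with probability at least $1-\delta$.*

*Proof.* By scaling, assume $\|g\|_{(s)}=1$. Write $g=g'+g''$ with $g'=\mathcal H_s(g)$, so that $\|g'\|=1$ and $\|g''\|_\infty\le s^{-1/2}$. The error of batch $b$ splits accordingly as $E_b'+E_b''$. Both parts are sums of independent centered vectors, to which indices with $p_i=1$ contribute nothing.

By (2) and Lemma 1(c), for every $l$,
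$$\mathbb E(E''_{bl})^2\le\frac1s\sum_{i:p_i<1}\frac{G_{li}^2}{p_i}\le\frac{\varepsilon^2}s .$$
For $s$-sparse $a$ we have $\|\Phi a\|^2\le2\|a\|^2$. Hence $\|v\|_{(s)}^2\le2\|\Phi^{-1}v\|^2$ for all $v$, and
$$\mathbb E\|E_b'\|_{(s)}^2\le2\sum_{i:p_i<1}\frac{(g_i')^2\|\Phi^{-1}Ge_i\|^2}{p_i}\le\varepsilon^2 .$$

Call batch $b$ *bad* if $\|E_b'\|_{(s)}>4\varepsilon$, and *bad for $l$* if $|E''_{bl}|>4\varepsilon/\sqrt s$. Each event has probability at most $1/16$. By Hoeffding's inequality, with probability at least $1-(d+1)e^{-B/128}\ge1-\delta$, each of these $d+1$ properties holds for at most $B/8$ batches.

On this event, put $u_l=(|(z-Gg)_l|-4\varepsilon/\sqrt s)_+$. At least $B/2$ batches have an error in coordinate $l$ at least as large in magnitude as that of the median. At least $B/4$ of them are neither bad nor bad for $l$, and these satisfy $|E'_{bl}|\ge u_l$. For every set $J$ of $s$ coordinates, it follows that
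$$\frac B4\sum_{l\in J}u_l^2\le\sum_{b\text{ not bad}}\|E_b'\|_{(s)}^2\le16B\varepsilon^2 .$$
Thus $\|u\|_{(s)}\le8\varepsilon$, and $\|z-Gg\|_{(s)}\le12\varepsilon$. ∎

Sorting the coordinates of a vector $\Delta$ into blocks of size $s$ writes it as a sum of $s$-sparse vectors whose norms total at most $\|\Delta\|+\|\Delta\|_1/\sqrt s$. Consequently,
$$\langle\Delta,v\rangle\le\Big(\|\Delta\|+\frac{\|\Delta\|_1}{\sqrt s}\Big)\|v\|_{(s)},\qquad\|\Phi\Delta\|\le\sqrt2\Big(\|\Delta\|+\frac{\|\Delta\|_1}{\sqrt s}\Big).\tag{8}$$

**Lemma 3.** *If $t\ge1+36s/\beta$ and $\|\Delta\|_1\le3\sqrt s\|\Delta\|$, then $\Delta^\top G\Sigma\Delta\ge\frac\beta2\|\Delta\|^2$. The same holds if $t=2s$ and $\Delta$ is $2s$-sparse.*

*Proof.* The form $M-\beta I$ is nonnegative on $t$-sparse vectors and has diagonal entries at most one. In the first case, take $\Delta\ne0$. Let $v$ be the average of $t$ independent copies of $\|\Delta\|_1\operatorname{sign}(\Delta_i)e_i$, with $i$ drawn proportionally to $|\Delta_i|$. Then
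$$0\le\mathbb E\,v^\top(M-\beta I)v\le\Big(1-\frac1t\Big)\Delta^\top(M-\beta I)\Delta+\frac{\|\Delta\|_1^2}t .$$
So $\Delta^\top M\Delta\ge\frac{3\beta}4\|\Delta\|^2$. In the second case this inequality is immediate.

By Lemma 1(a), $\Delta^\top G\Sigma\Delta=\Delta^\top M\Delta-\nu\Delta^\top G\Delta$. In both cases (8) gives $\|\Phi\Delta\|\le6\|\Delta\|$. By Lemma 1(b) and (1),
$$\nu|\Delta^\top G\Delta|\le\nu L\|\Phi\Delta\|\|\Phi^{-1}\Delta\|\le6\sqrt\nu L\|\Delta\|^2=\frac\beta4\|\Delta\|^2 .\qquad∎$$

*Proof of Theorem 1.* By (2) and Lemma 1(b), $\mathbb E|Q^h|\le10Br/(\nu\varepsilon^2)$. Substituting the parameters gives the communication bound.

Let $\eta$ be the first term of (3) evaluated at $\theta^*$. The vector inside the norm is $(z^h-Gg)+G\zeta^h$. Since $\theta^h-\theta^*$ is $2s$-sparse, Assumption 1 and Cauchy–Schwarz give $\|\Sigma(\theta^h-\theta^*)\|_{(s)}\le\|\theta^h-\theta^*\|$. On the event of Lemma 2,
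$$\eta\le12\varepsilon\big(\|\theta^h-\theta^*\|+\|\zeta^h\|_{(s)}\big)+\|G\zeta^h\|_{(s)}.\tag{9}$$

Put $\Delta=\gamma^{h+1}-\theta^*$, $a=\|\Delta\|$ and $b=\|\Delta\|_1/\sqrt s$. Optimality in (3) and the sparsity of $\theta^*$ yield
$$\|G\Sigma\Delta\|_{(s)}\le2\eta+\frac{\beta}{10\sqrt s}\big(\|\theta^*\|_1-\|\gamma^{h+1}\|_1\big)\le2\eta+\frac\beta{10}(2a-b).$$
Suppose that $a>20\eta/\beta$. The right side is then at most $\frac\beta{10}(3a-b)$, so $b\le3a$. Lemma 3 and (8) give
$$\frac\beta2a^2\le\frac\beta{10}(3a-b)(a+b)\le\frac{2\beta}5a^2,$$
a contradiction. Hence $a\le20\eta/\beta$. Hard thresholding at most doubles the distance to an $s$-sparse vector, so $\|\theta^{h+1}-\theta^*\|\le40\eta/\beta$. Since $480\varepsilon/\beta=1/4$, inequality (9) proves (4).

In the second version, $\Delta=\theta^{h+1}-\theta^*$ is $2s$-sparse and $\|G\Sigma\Delta\|_{(s)}\le2\eta$. Lemma 3 and (8) give $\|\Delta\|\le10\eta/\beta$, which again implies (4). ∎

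### C. Proof of Corollary 1

Let $\hat\Sigma$ and $\bar\xi$ be the pooled averages of $xx^\top$ and $x\xi$. Then
$$\zeta^h=(\hat\Sigma-\Sigma)(\theta^h-\theta^*)-\bar\xi .$$
Let $T$ denote either $I$ or $G$. By Lemma 1(c) and Cauchy–Schwarz, every row of $T$ has $\ell_1$ norm at most $\sqrt{6(r+1)}$.

Let $a$ be an $s$-sparse unit vector and $b$ a $2s$-sparse unit vector. Lemma 1(b) gives $\|\Phi G^\top a\|\le\sqrt2L$. Together with Lemma 1(c) and the tolerance on $\Sigma_0-\Sigma$, this yields
$$(T\Sigma_0T^\top)_{ll}\lesssim1,\qquad\|T^\top a\|_{\Sigma_0}\lesssim L,\qquad\|b\|_{\Sigma_0}\lesssim1,\qquad|a^\top T(\Sigma_0-\Sigma)b|\le4c\beta .$$

Products of subgaussian variables are subexponential. Apply Bernstein's inequality [19] to each coordinate of $T\bar\xi$. Apply it also to $a^\top T(\hat\Sigma-\Sigma_0)b$, over $1/4$-nets of the unit spheres of all pairs of supports. There are at most $(9d)^{3s}$ pairs of net points. With probability at least $1-\delta$, for both choices of $T$,
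$$\|T\bar\xi\|_{(s)}\lesssim\sigma\sqrt{\frac{s\log(d/\delta)}N},\qquad\sup_{a,b}|a^\top T(\hat\Sigma-\Sigma_0)b|\lesssim L\sqrt{\frac{s\log(d/\delta)}N}.$$
These bounds hold for all iterates at once. For suitable constants in the hypotheses, (4) becomes
$$\|\theta^{h+1}-\theta^*\|\le\frac12\|\theta^h-\theta^*\|+\frac{C\sigma}\beta\sqrt{\frac{s\log(d/\delta)}N}.$$
Iterate and take a union bound over the rounds. ∎

### D. Proof of Theorem 2

*The prior.* Put $K'=\max\{2K+1,s\}$. Let $\mathcal U$ be the compact set of unit vectors $\Sigma^{1/2}\theta$ with $\theta$ being $t$-sparse. By hypothesis, every $0\preceq R\preceq I$ with $\operatorname{tr}R\le K'$ has $u^\top Ru<\rho$ for some $u\in\mathcal U$. The minimax theorem and Carathéodory's theorem give a finitely supported law $\pi$ on $\mathcal U$ such that
$$\mathbb E_{u\sim\pi}\|Pu\|^2\le\rho\quad\text{for every orthogonal projection $P$ of rank at most }K'.\tag{10}$$

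Let $k=\lfloor s/t\rfloor$. Draw $u_1,\dots,u_k$ independently from $\pi$, with fixed $t$-sparse preimages $\theta_1,\dots,\theta_k$, and draw independent uniform signs $\omega_b$. Set
$$\theta^*=a\sum_{b=1}^k\omega_b\theta_b,\qquad a^2=\frac{\sigma^2}{128(\rho N+n)} .$$
This vector is $s$-sparse, and $a\le\sigma$.

*Each sign is hard to determine.* Fix $b$ and condition on all other summands. Let $\bar u$ be their sum multiplied by $\Sigma^{1/2}$, and write $u=u_b$. A machine's design is $W\Sigma^{1/2}$, where $W$ is an $n\times d$ standard Gaussian matrix. Its response vector is $W\bar u+y'$, where $y'=\pm aWu+\xi$.

Let $\mathbb P_\pm$ be the laws for the two signs. Define a reference law $\mathbb P_0$ under which each $y'$ is $\mathcal N(0,(\sigma^2+a^2)I_n)$ and independent of $W$. This law does not depend on $u$.

Reveal every $y'$ to the master. It has the same distribution under all three laws. A worker's replies are then determined by $W\bar u$ and by the two vectors $W\Sigma^{1/2}z$ and $W\Sigma^{1/2}\theta$ for each query. By Gram–Schmidt, it suffices to reveal $Wq_1,Wq_2,\dots$ for at most $2K+1$ orthonormal directions, each determined by the past. All divergences below refer to this enlarged record.

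For one worker, put
$$c_l=\langle u,q_l\rangle,\qquad Z_l=\sum_{i\le l}c_iWq_i,\qquad\sigma_l^2=\sigma^2+a^2\Big(1-\sum_{i<l}c_i^2\Big).$$
Given the past, $Wq_l$ is standard Gaussian under $\mathbb P_0$. Under $\mathbb P_\pm$ it is Gaussian with mean $\mu_l$ and covariance $v_lI_n$, where
$$\mu_l=\pm\frac{ac_l}{\sigma_l^2}(y'\mp aZ_{l-1}),\qquad v_l=1-\frac{a^2c_l^2}{\sigma_l^2}\ge\frac{\sigma^2}{\sigma_l^2}.$$
The conditional divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)$ at this step is therefore at most
$$\frac{n(1-v_l)+\|\mu_l\|^2}{2v_l}\le\frac{a^2c_l^2}{2\sigma^2}\Big(n+\frac{2\|y'\|^2}{\sigma^2}+2\|Z_{l-1}\|^2\Big).\tag{11}$$

Now average over $\mathbb P_0$ and $u\sim\pi$. Under $\mathbb P_0$ the run is independent of $u$. By (10), $\sum_lc_l^2$ has conditional mean at most $\rho$ given the run. Also $\mathbb E\|y'\|^2\le2n\sigma^2$.

For fixed $u$, the process $Z_l$ is a martingale, the $c_l$ are predictable, and $\sum_lc_l^2\le1$. Writing $Z$ for its final value,
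$$\mathbb E\sum_lc_l^2\|Z_{l-1}\|^2\le\mathbb E\sum_lc_l^2\|Z\|^2\le\mathbb E\|Z\|^2=n\,\mathbb E\sum_lc_l^2\le n\rho .$$
The expected sum of (11) for one worker is thus at most $\frac72n\rho a^2/\sigma^2$. Revealing all $d$ directions of the master's own design gives the same bound with $\rho$ replaced by one. By the chain rule,
$$\mathbb E_u\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le4a^2(\rho N+n)/\sigma^2=1/32 .$$
Pinsker's, Jensen's and the triangle inequalities give $\mathbb E\,\mathrm{TV}_b\le1/4$, where $\mathrm{TV}_b=\mathrm{TV}(\mathbb P_+,\mathbb P_-)$.

*Summing the errors.* Let $f_b$ be the unit vector along the component of $u_b$ orthogonal to $u_1,\dots,u_{b-1}$, or zero if that component vanishes. Put $\alpha_b=\langle u_b,f_b\rangle$. By (10), $\mathbb E\alpha_b^2\ge1-\rho\ge1/2$.

Given all the directions and all the other signs, $\langle\Sigma^{1/2}\theta^*,f_b\rangle$ takes two equally likely values at distance $2a\alpha_b$. Any estimator of it has conditional mean squared error at least $a^2\alpha_b^2(1-\mathrm{TV}_b)$. Bessel's inequality and $\alpha_b^2\le1$ now give
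$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge a^2\sum_{b=1}^k\big(\mathbb E\alpha_b^2-\mathbb E\,\mathrm{TV}_b\big)\ge\frac{ka^2}4 .\qquad∎$$
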